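# Linear Label Ranking with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function (LSF) ranks $k$ labels for a feature vector $x\in\mathbb R^d$ by sorting the coordinates of $W^\star x$. Fotakis, Kalavasis, Kontonis and Tzamos showed how to learn an LSF from random Gaussian examples with bounded noise. We ask how many rankings are needed when the learner chooses the features. Although $W^\star$ has $dk$ entries, the answer is additive in $d$ and $k$: for all sufficiently small $\epsilon$, it takes $\Theta((d+k)\log(1/\epsilon))$ noiseless rankings. This holds for Kendall's Tau distance and for every top-$r$ disagreement loss. Our algorithm is proper and efficient, needs no separation or general position assumption on $W^\star$, and is optimal up to a logarithmic factor under bounded noise. If the features must come from a Gaussian pool of polynomial size, the answer is instead $\widetilde\Theta(dk\log(1/\epsilon))$, and one comparison from each ranking suffices. Finally, when $k\ge d/\epsilon$, we show that queries give essentially no advantage over random examples in Kendall's Tau distance.

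## 1 Introduction

### 1.1 Background and Motivation

In Label Ranking we learn a map from feature vectors to rankings of $k$ labels. The basic concept class consists of the linear sorting functions $\sigma_W(x)=\operatorname{argsort}(Wx)$, where $W\in\mathbb R^{k\times d}$ has rows $W_1,\dots,W_k$ [HPRZ03]. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] gave the first efficient noise-tolerant learner for this class under Gaussian features. It trains a halfspace for each of the $\binom k2$ pairs of labels and merges these halfspaces with a convex program.

Often the learner can choose what is ranked. A survey designer can describe a hypothetical customer, and an auditor can submit any input to a deployed ranker. For two labels, choosing the features reduces the number of examples from about $d/\epsilon$ to about $d\log(1/\epsilon)$. For many labels there is an obstacle. A random example serves all pairs equally well, whereas an example placed near the boundary of one pair is typically useless for the others. Running an active learner on every pair costs $\widetilde O(dk^2\log(1/\epsilon))$ rankings. This leads to our question.

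> *How many rankings does it take to learn an LSF if we choose the features? Can one query do the work of many?*

We keep the noise condition of [FKKT22].

**Definition 1** (Noisy Ranking Oracle). *Fix $\eta\in[0,1/2)$ and a matrix $W^\star$ with distinct rows. On input $x$, the oracle draws a ranking, independently of its earlier answers, from a distribution that may depend on $x$. Each pair of labels is ordered differently than in $\sigma_{W^\star}(x)$ with probability at most $\eta$.*

A learner with **membership queries** may submit any $x\in\mathbb R^d$. A learner with **pool queries** receives $N$ unlabeled samples from the standard Gaussian $\mathcal N_d$ and may submit only those.

### 1.2 Our Results

We use the losses of [FKKT22], averaged over $x\sim\mathcal N_d$. Kendall's Tau (KT) distance is the fraction of pairs on which two rankings differ. The top-$r$ disagreement is $1$ if they differ in any of the first $r$ positions, and $0$ otherwise. Our algorithms control the stronger angle metric

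$$d_{\rm angle}(W,W^\star)=\max_{i\ne j}\theta(W_i-W_j,\,W^\star_i-W^\star_j).$$

**Learning with Membership Queries.** Our main result is that each further bit of accuracy costs $O(d+k)$ rankings.

**Theorem 1** (Membership Queries). *Let $\epsilon\in(0,1/2)$ and $q=(d+k)\log(dk/\epsilon)+k\log^3d$. There is an algorithm that makes $O(q)$ membership queries if $\eta=0$, and $O(q\log q/(1-2\eta)^2)$ in general. It runs in time polynomial in the number of queries and, with probability at least $9/10$, outputs $W$ such that*

$$d_{\rm angle}(W,W^\star)\le\epsilon\qquad\text{and}\qquad\Pr_{x\sim\mathcal N_d}[\sigma_W(x)\ne\sigma_{W^\star}(x)]\le\epsilon .$$

In particular, at high accuracy, learning to rank $d$ labels costs only a constant factor more than learning one halfspace. For integer weights we obtain exact recovery, so the distribution of the features plays no role.

**Corollary 1** (Exact Recovery). *If $W^\star$ has integer entries of absolute value at most $B$, then $O((d+k)\log(dkB)+k\log^3d)$ noiseless membership queries suffice to compute efficiently, with probability at least $9/10$, a matrix $W$ with $\sigma_W=\sigma_{W^\star}$ on all of $\mathbb R^d$.*

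**Learning with Pool Queries.** When the features must come from the Gaussian, we still save a factor of about $k$ over the pairwise reduction.

**Theorem 2** (Pool Queries). *For $d\ge3$, the guarantee of Theorem 1 can be achieved with $\widetilde O(dk\log(1/\epsilon)/(1-2\eta)^2)$ pool queries, reading the order of only one pair from each answer. The pool size and the running time are polynomial in $d$, $k$, $1/\epsilon$ and $1/(1-2\eta)$.*

**Lower Bounds.** The next two theorems apply to all learners, proper or not, that succeed with probability at least $2/3$ against every oracle of Definition 1.

**Theorem 3** (High Accuracy). *There is a constant $C$ such that the following holds for $\epsilon\le(dk)^{-C}$. Achieving error $\epsilon$ in KT distance, or in top-$r$ disagreement for any $r$, requires*

$$\Omega\left(\frac{(d+k)\log(1/\epsilon)}{(1-2\eta)^2}\right)$$

*membership queries. With a pool of size $N\le\epsilon^{-b}$, where $b\ge1$, it requires $\Omega\big(dk\log(1/\epsilon)/(b(1-2\eta)^2)\big)$ queries.*

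Thus the noiseless query complexity is $\Theta((d+k)\log(1/\epsilon))$ whenever $\log(1/\epsilon)\ge C\log^3(dk)$. Theorem 2 is nearly optimal for pools of size $\mathrm{poly}(1/\epsilon)$. The two kinds of queries have essentially the same power for two labels, but in general they differ by a factor of about $\min\{d,k\}$.

**Theorem 4** (Many Labels). *For all $\epsilon$ below an absolute constant, achieving KT distance $\epsilon$ requires $\Omega(\min\{d+k,\,d/\epsilon\}/\log^2(1/\epsilon))$ membership queries, even if $\eta=0$.*

For constant $\eta$, the learner of [FKKT22] uses $\widetilde O(d\log(k)/\epsilon)$ random examples. The query complexity in KT distance is therefore $\min\{d+k,d/\epsilon\}$, up to factors polylogarithmic in $d$, $k$ and $1/\epsilon$. For $k\ge d/\epsilon$, their passive learner is nearly optimal even among algorithms with membership queries.

### 1.3 Our Techniques

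**Reducing the Number of Pairs.** No pair can be omitted in advance, because its two rows may be so close that the other pairs say nothing about their difference. We sort the rows along a random direction and view them as the vertices of a polygonal path. The slope of a chord of this path is an average of the slopes of its segments, weighted by their widths. The widths may differ by unbounded factors, and they are not identifiable where the path is straight. We show that four measurements on two segments of different slopes either give the ratio of their widths or certify that one of them is negligible. Each outcome can occur only $O(k)$ times, and any widths consistent with the outcomes reproduce every chord.

**Sharing the Queries.** Learning the slopes amounts to locating $k-1$ points with hyperplanes, where each query reports the side of every point. One hyperplane can pass through many current estimates at once. Organizing such hyperplanes along a binary tree already gives the additive bound up to logarithmic factors. To remove these factors from the leading term, we keep one ellipsoid around all the points. Either we can shrink it in most directions, or many of the points form a well-conditioned simplex. We locate all vertices of such a simplex for the price of one.

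**Lower Bounds.** Rows of rapidly increasing length let an LSF encode independent halfspaces. Once these halfspaces are known approximately, a query is informative only about those whose boundaries pass near it. We bound their number over all available queries.

### 1.4 Related Work

**Label Ranking.** Brinker [Bri04] studied pool-based active label ranking experimentally. The closest theoretical work is that of Yona, Moran, Elidan and Globerson [YMEG22], who learn the top label from comparisons under arbitrary marginals. They use $\widetilde O(k\log(1/\epsilon))$ comparisons for $d=2$. In higher dimensions they run a binary learner for each edge of a given label neighborhood graph, which can have $\binom k2$ edges. In [JN11, AMM26] the items have known embeddings and a single ranking is unknown. For general LSFs, the best earlier bound we know that is logarithmic in $1/\epsilon$ is $\widetilde O(dk^2\log(1/\epsilon))$, obtained by combining [FKKT22] with [YZ17].

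**Learning Halfspaces with Queries.** The cost of learning one homogeneous halfspace is well understood [KMT93, DKM05, CHK17, YZ17]. For non-homogeneous halfspaces, pool and membership queries are separated in [DKM24]. Several halfspaces are recovered together in [GMP20], but there each query is answered by one random halfspace. We borrow affine thresholds and successive recentering from one-bit compressed sensing [KSW16, BFN+17]. Our shrinking step follows the idea of the ellipsoid method and the rescaled Perceptron [DV08].

**Recovering Points from Directions.** Rigidity theory shows that $O(k)$ exact pairwise directions determine a generic configuration up to translation and scale [Whi96]. Recovery from corrupted directions is possible under nondegeneracy assumptions [HLV18]. We need to handle arbitrary configurations and approximate directions, and to find the right pairs without knowing the points.

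## 2 Notation and Preliminaries

**General Notation.** Throughout, $d,k\ge2$, and ties in a ranking are broken by label index. We write $\|\cdot\|$ for the Euclidean or operator norm, $\theta$ for the angle, $P_U$ for the orthogonal projection onto $U$, and $\mathbf e_i$ for the standard basis vectors. The notation $\widetilde O$ hides factors polylogarithmic in its argument. Running times count linear programs and singular value decompositions as polynomial-time operations. We do not track rounding.

**Standard Facts.** Two homogeneous halfspaces at angle $\theta$ disagree on Gaussian mass $\theta/\pi$. Hence $\Pr[\sigma_W(x)\ne\sigma_{W^\star}(x)]\le k^2d_{\rm angle}(W,W^\star)$. After replacing $\epsilon$ by $\epsilon/k^2$, it suffices to prove our upper bounds for $d_{\rm angle}$.

Let $u\in\mathbb R^D$ be a unit vector. If $a$ is uniform on the unit sphere, then $\Pr[|a\cdot u|\le t]\le t\sqrt D$. If $a$ is uniform in the unit ball, then $a\cdot u$ has density at most $\sqrt D$.

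**Widths and Slopes.** Draw a uniform unit vector $x_0$ and put $R=100k^2\sqrt d$. With probability at least $0.99$,

$$|(W_i^\star-W_j^\star)\cdot x_0|\ge\|W_i^\star-W_j^\star\|/R\qquad\text{for all }i\ne j.\tag{1}$$

In Sections 3 and 4 we assume (1) and number the labels so that $W_i^\star\cdot x_0$ increases with $i$. For $i\in[k-1]$, write

$$W^\star_{i+1}-W^\star_i=s_i\,(x_0+g_i),\qquad s_i>0,\quad g_i\perp x_0 .$$

We call $s_i$ the *width* and $g_i$ the *slope* of segment $i$. By (1), $\|g_i\|\le R$. For an interval $I=[i,j]$ of segments, let

$$s(I)=\sum_{l\in I}s_l,\qquad m(I)=\sum_{l\in I}\frac{s_l}{s(I)}\,g_l .$$

Then $W^\star_{j+1}-W^\star_i=s(I)(x_0+m(I))$. So, for $z\perp x_0$, the true ranking at $x=z-tx_0$ tells us on which side of $t$ each number $z\cdot m(I)$ lies.

## 3 Learning with Membership Queries: Theorem 1

Section 3.1 reduces the problem to learning the $k-1$ slopes, and Section 3.2 learns them together.

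### 3.1 Learning the Widths

Put $\lambda=\epsilon/(13k^3R)$ and $\xi=\lambda^5/(80R)$. A *reading* is an estimate of $z\cdot m(I)$ to within $\xi$, for an interval $I$ and a unit vector $z\perp x_0$ of our choice.

**Proposition 1** (Linearly Many Pairs Suffice). *Given vectors $\hat g_i\perp x_0$ with $\|\hat g_i-g_i\|\le\xi$, Algorithm 1 takes at most $12k$ readings and outputs $W$ with $d_{\rm angle}(W,W^\star)\le\epsilon$.*

The algorithm is built on the following probe, which we analyze in Appendix A.1.

**Lemma 1** (Probe). *Let $i<j$ and $\|\hat g_i-\hat g_j\|>\lambda$. With at most four readings we can produce a true statement of one of the following forms:*

1. *$s_i\le3\lambda\,s([i,j])$;*
2. *$s_j\le3\lambda\,s([i,j])$;*
3. *$\rho\,s_j/(1+3\lambda)\le s_i\le(1+3\lambda)\rho\,s_j$, for a computed number $\rho>0$.*

We call a statement of the third form a *link* between $i$ and $j$.

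---

**Algorithm 1** `LearnWidths`

1. Go through the pairs $i<j$ in order of increasing $j-i$. Probe the pair and record the resulting statement, unless one of the following holds:
   - (a) $\|\hat g_i-\hat g_j\|\le\lambda$;
   - (b) $i$ and $j$ are joined by a path of recorded links;
   - (c) some recorded statement is $s_l\le3\lambda s(J)$ with $l\in\{i,j\}$ and $J\subseteq[i,j]$.
2. Find $s'_1,\dots,s'_{k-1}\ge1$ satisfying all recorded inequalities.
3. Output $W_1=0$ and $W_{i+1}=W_i+s'_i(x_0+\hat g_i)$ for $i\in[k-1]$.

---

*Proof of Proposition 1.*

**Step 1: Counting the Probes.** The links form a forest, so there are fewer than $k$ of them. Suppose that the probe of $(i,j)$ gives a statement of the first form. Every later pair $(i,j')$ has $j'>j$ and is skipped by (c). So the first form occurs at most once for each $i$. Likewise, the second occurs at most once for each $j$. There are at most $3k$ probes in total.

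**Step 2: Every Solution Is Accurate.** The linear program is feasible, because a large multiple of $s$ satisfies it. Fix an interval $I$, and put $p_i=s_i/s(I)$ and $p'_i=s'_i/s'(I)$ for $i\in I$. Since both vectors sum to one,

$$\sum_{i\in I}p_ig_i-\sum_{i\in I}p'_ig_i=\sum_{\substack{i,j\in I\\ i<j}}(p_ip'_j-p_jp'_i)(g_i-g_j).\tag{2}$$

When the algorithm ends, every pair satisfies (a), (b) or (c).

- In case (a), $\|g_i-g_j\|\le2\lambda$.
- In case (b), $s'_i/s'_j$ and $s_i/s_j$ agree up to a factor $(1+3\lambda)^{2k}\le1+12k\lambda$. Hence $|p_ip'_j-p_jp'_i|\le12k\lambda$.
- In case (c), $J\subseteq I$, so $p_l,p'_l\le3\lambda$. Hence $|p_ip'_j-p_jp'_i|\le3\lambda$.

Every term on the right of (2) thus has norm at most $24kR\lambda$. The vector $m'=\sum_{i\in I}p'_i\hat g_i$ therefore satisfies $\|m'-m(I)\|\le12k^3R\lambda+\xi\le\epsilon$. The rows of $W$ at the two ends of $I$ differ by a positive multiple of $x_0+m'$. Radial projection onto the unit sphere does not increase lengths outside the unit ball, so $\theta(x_0+m',x_0+m(I))\le\epsilon$. ∎

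### 3.2 Learning the Slopes

Let $g_1,\dots,g_n\in\mathbb R^D$ be unknown points. A *side query* specifies an affine function $\psi$ and returns signs $\chi_1,\dots,\chi_n\in\{\pm1\}$ with $\chi_i\psi(g_i)\ge0$. A side query about the images of the points under a known affine map is also a side query about the points.

**Proposition 2** (Simultaneous Point Location). *Suppose that $\|g_i\|\le R$ for all $i$ and $0<\xi\le R$. With probability at least $0.99$, Algorithm 2 locates every point to within $\xi$ using*

$$O\big((D+n)\log(2DR/\xi)+n\log^3(2D)\big)$$

*side queries.*

We first prepare three subroutines.

**Step 1: Coarse Location.** The cost of the first one does not depend on the number of points.

**Lemma 2.** *For $\beta\in(0,1]$, any number of points in the unit ball of $\mathbb R^D$ can be located to within $\beta$ using $O(D\beta^{-1}\log(2/\beta))$ side queries.*

*Proof.* The sets $\{x\in\mathbb R^{D+1}:(a\cdot x)(a'\cdot x)<0\}$ have VC dimension $O(D)$. By the $\epsilon$-net theorem [BEHW89], a Gaussian sample $X$ of the stated size meets every such set with $\theta(a,a')\ge\beta/4$, except with probability $2^{-D}\beta/200$.

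Query $\psi(y)=x\cdot(1,y)$ for each $x\in X$. For each unknown point $y$, use linear programming to find a point $\hat y$ consistent with its answers. Then $\theta((1,y),(1,\hat y))<\beta/4$. Both vectors lie within angle $\pi/4+1/4<\pi/3$ of the first axis. On that spherical cap the map $(a_0,a)\mapsto a/a_0$ is $4$-Lipschitz, so $\|\hat y-y\|\le\beta$. ∎

We round $\beta$ down to a power of two and draw each sample $X$ only once. With probability at least $0.99$, the samples for all $D\ge1$ and all $\beta$ have the required property. We assume this from now on. The rest of the argument is deterministic.

**Step 2: Halving Every Error.** To refine a group of estimates together, we use directions in which those estimates coincide.

**Lemma 3.** *Given estimates $v_i\in\mathbb R^D$ with $\|v_i-g_i\|\le\delta$ for $i\in[n]$, we can find estimates of error at most $\delta/2$ using $O((D+n)\log^2(2n))$ side queries.*

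*Proof.* Take a balanced binary tree with leaves $[n]$ and $h=\lceil\log_2n\rceil+1$ levels. Identify each node with its set $S$ of leaves, and let

$$V_S=\operatorname{span}\{v_i-v_j:i,j\in S\}.$$

If $S$ has parent $S'$, put $U_S=V_{S'}\cap V_S^\perp$. At the root, put $U_S=V_S^\perp$. Below the root we have $\dim U_S\le|S'|$, so $\sum_S\dim U_S\le D+2nh$.

All the estimates $v_i$ with $i\in S$ have the same projection $a_S$ onto $U_S$. Thus the single affine map $y\mapsto(P_{U_S}y-a_S)/\delta$ sends each $g_i$ with $i\in S$ to $P_{U_S}(g_i-v_i)/\delta$, which lies in the unit ball of $U_S$. Apply Lemma 2 to these images with $\beta=1/(2\sqrt h)$, at every node with $U_S\ne\{0\}$.

Along the path from the root to leaf $i$, the spaces $U_S$ form an orthogonal decomposition of $\mathbb R^D$, since $V_{\{i\}}=\{0\}$. Adding the estimated components recovers $g_i-v_i$ with error at most $\sqrt h\,\beta\delta=\delta/2$. The number of queries is $O((D+nh)\sqrt h\log(2h))=O((D+n)h^2)$. ∎

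Iterating Lemma 3 already proves Proposition 2 up to a factor $\log^2(2n)$.

**Step 3: Locating Well-Spread Points.** If the points are well spread, Lemma 3 is needed only for the first $O(\log D)$ bits. After that, each bit costs $O(D)$ queries. Appendix A.2 proves the following.

**Lemma 4.** *Let $D\ge16$ and $\ell=\lfloor D/16\rfloor$. Suppose that $2\ell$ points in the unit ball of $\mathbb R^D$ have known estimates of error at most $1/100$. Suppose also that each estimate is at distance at least $1/4$ from the linear span of the preceding ones. Then, for any $\omega\in(0,1)$, we can locate $\ell$ of the points to within $\omega$ using $O(D\log^3D+D\log(1/\omega))$ side queries.*

---

**Algorithm 2** `LocatePoints`

Put $T=2\lceil\log_2(2DR/\xi)\rceil$. Let $D'$ be the current dimension, initially $D$, and start with $A=R\cdot\mathrm{Id}$. While points remain and $D'\ge16$, do the following with $\ell=\lfloor D'/16\rfloor$.

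1. Use Lemma 2 to estimate each remaining $y_i=A^{-1}g_i$ to within $1/100$.
2. Greedily select estimates at distance at least $1/4$ from the span $H$ of those already selected. Stop when $2\ell$ have been selected or none qualifies.
3. **Remove.** If $2\ell$ were selected, apply Lemma 4 with $\omega=\xi/(2^{T+1}R)$. Map the $\ell$ resulting estimates by $A$, output them, and remove these points.
4. **Shrink.** Otherwise, replace $A$ by $A(2P_H+\frac12P_{H^\perp})$.
5. **Project.** After $T$ shrinks in the current dimension, let $Z$ be spanned by the left singular vectors of $A$ with singular value at most $2^{-T/2}R$. Replace the remaining points by their projections onto $Z^\perp$, and continue in that space with $A=R\cdot\mathrm{Id}$.

Once $D'<16$, locate each remaining point to within $\xi/2$ by binary search on its coordinates.

---

*Proof of Proposition 2.* We first check that $\|A^{-1}g_i\|\le1$ always holds. This is clear when $A=R\cdot\mathrm{Id}$. Before a shrink, each $y_i$ is within $0.26$ of $H$. Afterwards its squared norm is

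$$\tfrac14\|P_Hy_i\|^2+4\|P_{H^\perp}y_i\|^2\le\tfrac14+4(0.26)^2<1 .$$

Since $\dim H\le D'/8$, a shrink multiplies $\det A$ by at most $2^{-3D'/4}$. After $T$ shrinks, $\det A\le(2^{-3T/4}R)^{D'}$, and every singular value is at least $2^{-T}R$. So at least half of the singular values are at most $2^{-T/2}R$, and each projection at least halves the dimension.

A projection moves a point by $\|P_ZAy_i\|\le2^{-T/2}R\le\xi/(2D)$. All projections together move it by at most $\xi/2$. Since $\|A\|\le2^TR$, a removal adds an error of at most $\xi/2$. This proves correctness.

Each round that shrinks uses $O(D')$ queries. The successive dimensions sum to at most $2D$, so these rounds cost $O(DT)$ in total. Each round that removes uses $O(D'(T+\log^3D))$ queries and removes at least $D'/32$ points, so these rounds cost $O(n(T+\log^3D))$. The final binary searches cost $O(nT)$. ∎

### 3.3 The Proof of Theorem 1

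Suppose first that $\eta=0$. One query at $x_0$ gives the numbering of the labels. Each further ranking answers a side query about the slopes $g_1,\dots,g_{k-1}\in x_0^\perp$, and $O(\log(R/\xi))$ rankings give a reading by binary search. Apply Proposition 2 with $D=d-1$ and $n=k-1$, and then Proposition 1. Since $\log(dR/\xi)=O(\log(dk/\epsilon))$, this takes $O(q)$ queries.

If $\eta>0$, repeat each query $O(\log q/(1-2\eta)^2)$ times and take the majority answer for each pair. By Hoeffding's inequality and $k=O(q)$, all majorities are correct with probability at least $0.99$. The total failure probability is at most $0.03$. ∎

*Proof of Corollary 1.* Use accuracy $c/(dB^2)$ for a small constant $c$. Divide each learned row difference by the largest absolute value of its coordinates. Divide the true difference by the absolute value of its own coordinate in the same position, and call the result $v_{ij}$. The two vectors differ by $O(c/B^2)$ in each entry. The entries of $v_{ij}$ are fractions with denominator at most $2B$, and distinct such fractions are at least $1/(4B^2)$ apart. So continued fractions recover every $v_{ij}$ exactly. It remains to solve the feasible linear program $W_i-W_j=t_{ij}v_{ij}$, $t_{ij}\ge1$. ∎

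## 4 Learning with Pool Queries: Theorem 2

Proposition 1 does not depend on how the slopes and readings are obtained. We can therefore supply them with an active learner for halfspaces.

**Lemma 5** ([YZ17], Theorem 2 and the initialization in its appendix). *Let $d\ge3$. Suppose that examples are uniform on the unit sphere and that the label of a homogeneous halfspace is flipped with probability at most $\eta$ at each point. With probability $1-\delta$, its normal can be found to within angle $\zeta\in(0,1/10)$ using*

$$O\left(\frac{d\log(1/\zeta)}{(1-2\eta)^2}\left(\log\frac{d}{(1-2\eta)\delta}+\log\log\frac1\zeta\right)\right)$$

*label requests. The time and the number of unlabeled examples are polynomial in $d$, $1/\zeta$, $1/(1-2\eta)$ and $\log(1/\delta)$.*

*Proof of Theorem 2.* Normalize fresh pool points and read the order of one fixed pair from each requested ranking. This gives an instance of Lemma 5 whose target $u$ is the normalized difference of the two rows. Take $\zeta=\xi/(4R^2)$ and $\delta=c/k^2$ for a small constant $c$. By (1), the resulting unit vector $\hat u$ has the correct sign on $x_0$, and

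$$\left\|\frac{\hat u}{\hat u\cdot x_0}-\frac{u}{u\cdot x_0}\right\|\le4R^2\zeta=\xi .$$

One call therefore compares two labels at $x_0$ and estimates the slope between them to within $\xi$. We use $O(k\log k)$ calls to sort the labels, $k-1$ calls for the slopes, and at most $12k$ calls for Algorithm 1. A union bound completes the proof. ∎

## 5 Lower Bounds: Theorems 3 and 4

### 5.1 Encoding Halfspaces in a Ranking

Fix a map $\phi:[k]\to[n]$. For $\chi\in\{\pm1\}^n$, build a ranking $\tau(\chi)$ by inserting the labels $j=1,\dots,k$ in order. Label $j$ goes to the top if $\chi_{\phi(j)}=1$ and to the bottom otherwise. For nonzero vectors $w=(w_1,\dots,w_n)$, define

$$\tau_w(x)=\tau(\operatorname{sgn}(w_1\cdot x),\dots,\operatorname{sgn}(w_n\cdot x)).$$

Consider the matrix $W^M$ with rows $W^M_j=M^jw_{\phi(j)}$. If $x$ is orthogonal to no $w_i$, then $\sigma_{W^M}(x)=\tau_w(x)$ for all large $M$.

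We run a given learner in the following experiment. Draw $w$ together with an auxiliary variable $a$. On the $t$-th query $x_t$, flip each sign $\operatorname{sgn}(w_i\cdot x_t)$ independently with probability $\eta$. Call the result $Y_t$, and answer $\tau(Y_t)$. We may assume that $x_t\neq0$. Let $\mathcal R$ denote the learner's coins and pool, and let $\operatorname{dist}$ denote the expected loss between two sorting functions.

**Lemma 6.** *Suppose that $\Pr[w_i\cdot x=0]=0$ for all $i$ and all $x\ne0$. Suppose also that $\Pr[\operatorname{dist}(\tau_w,\tau_{w'})\le4\epsilon\mid a]\le p$ for every $a$ and every $w'$ in the conditional support of $w$. If the learner achieves error $\epsilon$ with $Q$ queries, then*

$$I(w;Y_1,\dots,Y_Q\mid a,\mathcal R)\ge\tfrac23\log_2(1/p)-1 .$$

*Proof.* Consider the oracle for $W^M$ that answers as in the experiment wherever $\sigma_{W^M}(x)=\tau_w(x)$, and without noise elsewhere. It is $\eta$-noisy, since the order of each pair in $\tau(\chi)$ depends on just one sign.

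Given $\mathcal R$, the learner has finitely many possible queries. Almost surely, none is orthogonal to any $w_i$. So, with probability tending to one as $M\to\infty$, the rows of $W^M$ are distinct, the run against this oracle coincides with the experiment, and $\operatorname{dist}(\sigma_{W^M},\tau_w)\le\epsilon$.

The output of the experiment is therefore within $2\epsilon$ of $\tau_w$ with probability at least $2/3$. By the triangle inequality, any fixed hypothesis has this property with probability at most $p$ given $a$. Fano's inequality gives the claim. ∎

### 5.2 The Proof of Theorem 3

Top-$1$ disagreement is at most top-$r$ disagreement, and at most $k^2$ times KT distance. After adjusting $C$, it suffices to treat top-$1$ disagreement.

Take $n=k-1$ and $\phi(j)=\max\{j-1,1\}$. Put $\kappa=1/(100k\sqrt d)$ and $\rho=\sqrt\epsilon\le\kappa$. In $\mathbb R^{d-1}$, draw $a_i$ uniformly from the ball of radius $\kappa$ around $(i/k)\mathbf e_1$. Then draw $g_i$ uniformly from the ball of radius $\rho$ around $a_i$. Do this independently for each $i$, and set $w_i=(1,g_i)$.

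**Step 1: Information Required.** At $x=(t,z)$, the top label is $i+1$ for the largest $i$ with $t>-z\cdot g_i$, and it is $1$ if there is no such $i$. The event

$$E=\{z_1\in[-2,-1],\ \|z\|\le10\sqrt d\}$$

has probability at least $1/10$. On $E$, the threshold $-z\cdot g_i$ is within $1/(5k)$ of $i|z_1|/k$. These ranges are disjoint, increase with $i$, and lie in $[0,3]$. So two choices $g,g'$ give different top labels whenever $t$ lies strictly between their $i$-th thresholds. For absolute constants $c,c'>0$, this gives

$$\operatorname{dist}(\tau_w,\tau_{w'})\ge c'\,\mathbf E\big[|z\cdot(g_i-g'_i)|\,\mathbf 1_E\big]\ge c\,\|g_i-g'_i\|\qquad\text{for every }i .$$

The last step uses $\Pr[|z\cdot u|\le1/20]\le1/20$ for unit $u$. Lemma 6 applies with $p=(4\epsilon/(c\rho))^{(d-1)(k-1)}$. The answers must therefore carry $\Omega(dk\log(1/\epsilon))$ bits of information.

**Step 2: Information per Query.** Call $i$ *undecided* at $(t,z)$ if $|t+z\cdot a_i|\le\rho\|z\|$. Every other sign is determined by $a$. Let $\Lambda$ be the largest number of undecided indices at any available query. Each sign passes through a binary symmetric channel of capacity $1-H_2(\eta)\le(1-2\eta)^2$, where $H_2$ is the binary entropy. Given $a$, $\mathcal R$ and the earlier answers, a query thus contributes at most $(1-2\eta)^2\,\mathbf E\Lambda$ bits.

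At a fixed query, the indices are undecided independently. Even with $3\rho$ in place of $\rho$ in the definition, each is undecided with probability at most $6\rho\sqrt d/\kappa\le\epsilon^{1/4}/k$. So at least $j$ indices are undecided with probability at most $\epsilon^{j/4}$. For a pool of size $N\le\epsilon^{-b}$, we get $\Pr[\Lambda\ge j]\le\epsilon^{j/4-b}$, and hence $\mathbf E\Lambda=O(b)$. This proves the bound for pools.

For membership queries, an index can be undecided only if $z\ne0$. After scaling to $\|z\|=1$, we must also have $|t|\le2$. These queries have a $(\rho/2)$-net of size $O(1/\rho)^d=\epsilon^{-O(d)}$. An index that is undecided at a query is undecided, with $3\rho$ in place of $\rho$, at the nearest net point. The same union bound gives $\mathbf E\Lambda=O(d)$. Also $\Lambda\le k$. Since $dk/\min\{d,k\}\ge(d+k)/2$, the theorem follows. ∎

### 5.3 The Proof of Theorem 4

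Let $\rho=2^{12}\cdot24\pi^2\epsilon$, and assume $\rho\le1/20$. Take

$$n=\min\{\lfloor k/2\rfloor,\lfloor d/(10\rho)\rfloor\},\qquad\phi(j)\equiv j\pmod n .$$

Independently for each $i$, draw $a_i$ uniformly from the unit sphere, and draw $w_i$ uniformly from the cap of angular radius $\rho$ around $a_i$.

**Step 1: Information Required.** Each index $i$ governs at least $k/(4n)$ labels $j>k/2$. Each such label is inserted after at least $k/3$ others. So the KT distance satisfies

$$\operatorname{dist}(\tau_w,\tau_{w'})\ge\frac1{6\pi n}\sum_i\theta(w_i,w'_i).$$

If this distance is at most $4\epsilon$, then at least half of the angles are at most $48\pi\epsilon$. Given $a$, the vector $w_i$ falls in a fixed cap of radius $\alpha$ with probability at most $(\pi\alpha/(2\rho))^{d-1}$. Lemma 6 therefore applies with $p=2^n2^{-6(d-1)n}\le2^{-2dn}$. The answers must carry at least $dn/2$ bits.

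**Step 2: Information per Query.** An answer has at most $n$ bits, so $Q\ge d/2$. If $n\le d$, then $k\le2d+1$ and we are done. Assume that $n>d$.

Let $F(x)$ be the set of indices $i$ for which $a_i\cdot x$ and $w_i\cdot x$ have opposite signs. Almost surely, the $2n$ vectors $a_i,w_i$ are in general position, and every query lies in an open cell of the arrangement of their orthogonal hyperplanes. Each cell has an extreme ray orthogonal to exactly $d-1$ of the vectors. All other vectors have the same sign on the ray as on the cell.

There are at most $2\binom{2n}{d-1}\le2(2e n/d)^d$ such rays. Condition on the at most $d-1$ pairs $(a_i,w_i)$ that define one of them. By rotational invariance, each other pair has opposite signs on the ray independently with probability at most $\rho$. For every integer $j\ge d$, the maximum over open cells therefore satisfies

$$\Pr\Big[\max_x|F(x)|\ge d+j\Big]\le2\Big(\frac{2en}d\Big)^d\binom nj\rho^j\le2\Big(\frac{2en}d\Big)^de^{-j}.$$

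Hence $\mathbf E|F(x_t)|=O(d\log(2n/d))$ for every query $x_t$.

Given $a$ and $x_t$, the answer is determined by $F(x_t)$. Coding subsets $F\subseteq[n]$ with probabilities proportional to $(d/n)^{|F|}$ bounds the entropy of this set by

$$\mathbf E|F(x_t)|\log_2(n/d)+d\log_2e=O(d\log^2(1/\epsilon)).$$

Thus $Q=\Omega(n/\log^2(1/\epsilon))$. Since $k>d$, we have $n=\Omega(\min\{d+k,d/\epsilon\})$. ∎

**Conclusion.** At high accuracy, a ranking at a freely chosen feature vector is worth about $\min\{d,k\}$ comparisons, while a ranking from a polynomial pool is worth about one. We do not know whether the term $k\log^3d$, or the factor $\log q$ under noise, can be removed from Theorem 1. It is also open whether the dependence on the pool size in Theorem 3 is tight for $1\ll b\ll\min\{d,k\}$.

## A Deferred Proofs

### A.1 The Proof of Lemma 1

Let $I=[i,j]$, $\alpha=s_i/s(I)$ and $\beta=s_j/s(I)$. Let $z$ be the unit vector along $\hat g_i-\hat g_j$. We already know $u=z\cdot g_i$ and $v=z\cdot g_j$ to within $\xi$. Take readings of

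$$\mu=z\cdot m(I),\quad\mu_1=z\cdot m(I\setminus\{i\}),\quad\mu_2=z\cdot m(I\setminus\{j\}),\quad\mu_0=z\cdot m(I\setminus\{i,j\}).$$

If $j=i+1$, set $\mu_0=u$ instead. All six numbers have absolute value at most $R$, and

$$\begin{aligned}\mu&=\alpha u+(1-\alpha)\mu_1,\\ \mu&=\beta v+(1-\beta)\mu_2,\\ \mu&=\alpha u+\beta v+(1-\alpha-\beta)\mu_0 .\end{aligned}\tag{3}$$

Find $\hat\alpha,\hat\beta\ge0$ with $\hat\alpha+\hat\beta\le1$ that satisfy (3) to within $2\xi$ when the six numbers are replaced by their estimates. The true pair shows that this is possible. Any solution satisfies the true equations to within $4\xi$. Writing $\Delta_\alpha=\hat\alpha-\alpha$ and $\Delta_\beta=\hat\beta-\beta$, we obtain

$$|\Delta_\alpha||u-\mu_1|\le4\xi,\qquad|\Delta_\beta||v-\mu_2|\le4\xi,\qquad|\Delta_\alpha(u-\mu_0)+\Delta_\beta(v-\mu_0)|\le4\xi.\tag{4}$$

The estimates of $u$ and $v$ differ by more than $\lambda$. So the estimate of $\mu$ differs from one of them by more than $\lambda/2$, and we can see which. By symmetry, suppose that it is the estimate of $v$. Then $|u-v|\ge\lambda/2$ and $|v-\mu_2|\ge|v-\mu|\ge\lambda/4$. By (4),

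$$|\Delta_\beta|\le16\xi/\lambda\le\lambda^3,\qquad|\Delta_\alpha||u-\mu_0|\le4\xi+2R|\Delta_\beta|\le36R\xi/\lambda .$$

Next, $\mu_1=tv+(1-t)\mu_0$ with $t=\beta/(1-\alpha)\in[\beta,1]$. Hence $t(v-u)=(\mu_1-u)-(1-t)(\mu_0-u)$, which gives

$$\beta\lambda/2\le|u-\mu_1|+|u-\mu_0| .$$

Multiplying by $|\Delta_\alpha|$ yields $\beta|\Delta_\alpha|\le80R\xi/\lambda^2=\lambda^3$.

If $\hat\beta\le2\lambda$, then $\beta\le3\lambda$, and we report statement 2. Otherwise $\beta\ge\lambda$, so $|\Delta_\alpha|\le\lambda^2$. If now $\hat\alpha\le2\lambda$, then $\alpha\le3\lambda$, and we report statement 1. In the remaining case $\alpha,\beta\ge\lambda$, and both estimates have relative error at most $\lambda$. Then $\rho=\hat\alpha/\hat\beta$ is within a factor $(1+\lambda)/(1-\lambda)\le1+3\lambda$ of $s_i/s_j$, and we report statement 3. ∎

### A.2 The Proof of Lemma 4

**Step 1: The Points Have Many Large Singular Values.** Let $Y$ and $\hat Y$ be the $2\ell\times D$ matrices of the points and their estimates, and put $\beta=1/100$. We claim that the $\ell$-th largest singular value of $Y$ exceeds $\beta$.

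Otherwise, $Y$ is within Frobenius distance $\beta\sqrt\ell$ of a matrix of rank at most $\ell$, and $\hat Y$ is within $3\beta\sqrt\ell$ of that matrix. By the AM–GM inequality, the product of the $\ell$ smallest singular values of $\hat Y$ is at most $(3\beta)^\ell$. Since $\|\hat Y\|_F^2\le4\ell$, the product of the $\ell$ largest is at most $2^\ell$. But the product of all $2\ell$ equals the product of the successive distances in the hypothesis, which is at least $16^{-\ell}$. This contradicts $6\beta<1/16$.

**Step 2: Choosing Coordinates.** Apply Lemma 3 to the $2\ell$ points $O(\log D)$ times, until every error is at most $D^{-4}/2400$. This takes $O(D\log^3D)$ queries. The new matrix of estimates $\tilde Y$ has $\ell$-th singular value at least $1/200$.

Let $V\in\mathbb R^{D\times\ell}$ contain its top $\ell$ right singular vectors. Among any finite set of vectors spanning $\mathbb R^\ell$, one can efficiently find a basis in which all of them have coefficients in $[-2,2]$. This is a $2$-approximate barycentric spanner [AK08]. Apply it to the rows of $\tilde YV$, and number the selected points $1,\dots,\ell$. The coefficient matrix has norm at most $3\ell$, so the selected rows of $\tilde Y$ have least singular value at least $1/(600\ell)$.

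Extend these rows to a basis of $\mathbb R^D$ by adding an orthonormal basis of their orthogonal complement. The map to coordinates in this basis has norm at most $600D$, and its inverse has norm at most $2\sqrt D$. In these coordinates, the true points satisfy

$$\|y_i-\mathbf e_i\|_1\le\zeta:=\frac1{4D^2}\qquad\text{for }i\in[\ell].$$

**Step 3: Fitting Hyperplanes through the Points.** Write $y(j)$ for the $j$-th coordinate of $y$. Start with the affine functions

$$\psi_0(y)=1-\sum_{l\le\ell}y(l),\qquad\psi_j(y)=y(j)\quad(1\le j\le D).$$

Put $B_j=[\ell]\setminus\{j\}$. Then $|\psi_j(y_i)|\le\zeta$ for every $i\in B_j$.

We improve each $\psi_j$ separately. Suppose that $|\psi_j(y_i)|\le\rho$ for all $i\in B_j$. Query $\psi_j$, obtain signs $\chi_i$, and update

$$\psi_j(y)\leftarrow\psi_j(y)-\frac\rho2\sum_{l\in B_j}\chi_l\,y(l).$$

For $i\in B_j$, the new value at $y_i$ is within $\rho\zeta/2$ of the old value minus $\chi_i\rho/2$. Its absolute value is thus at most $\rho/2+\rho\zeta/2\le3\rho/4$. After $t$ updates we may take $\rho=\zeta(3/4)^t$. Only the first $\ell$ coefficients of $\psi_j$ have changed, each by at most $2\zeta$ in total.

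**Step 4: Intersecting the Hyperplanes.** Fix $i\in[\ell]$. The $D$ functions $\psi_j$ with $j\ne i$ all have absolute value at most $\rho$ at $y_i$. Initially, their linear parts form the matrix $M$ obtained from the identity by replacing row $i$ with $-\sum_{l\le\ell}\mathbf e_l$. Since $M^2=\mathrm{Id}$, we have $\|M^{-1}\|_{\infty\to\infty}=\ell$.

The updates change $M$ by at most $2\ell\zeta\le1/(2\ell)$ in the same norm. So the final matrix is invertible, and its inverse has norm at most $2\ell$. The common zero of the $D$ functions is therefore within $2\ell\rho$ of $y_i$ in every coordinate. In the original coordinates, the Euclidean error is at most $4D^2\rho$.

Taking $t=O(\log(D/\omega))$ makes this error at most $\omega$ for all $\ell$ points. Step 3 then uses $(D+1)t$ queries. Together with Step 2, this gives the stated bound. ∎
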